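\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\stmt}[1]{\par\medskip\textit{#1:}}
\newcommand{\pf}{\par\smallskip\textit{Proof:} }
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A Joint Criterion for Deadbeat Control and Dynamics Assignment
of Linear SISO Systems by the Sampling Instants Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A linear SISO system of order $n$ is closed by a constant gain through
a sampler and a zero-order hold, so that only the sampling instants
remain to be chosen. Three properties are shown to be equivalent.
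(i) The system is reachable, observable and of relative degree one.
(ii) For every bound on the sampling intervals, some gain and some
finite sampling sequence bring all states to zero.
(iii) For every such bound, there is one gain for which every real
$n\times n$ matrix is the closed-loop transition matrix of a finite
sampling sequence. The gain is explicit. A necessary and sufficient
condition for assigning every matrix is also given for a prescribed
gain and any relative degree. If (i) holds and there is no zero at the
origin, then $2n+2$ instants per period assign any given characteristic
polynomial, for all sufficiently large gains of the right sign.
\end{abstract}

\section{Introduction}

Sampling can destroy reachability and observability \cite{KHN}, and
nonuniform sampling has long been studied as a way of preserving them
\cite{Troch}, \cite{Fuster}. F\'uster-Sabater \cite{Fuster} pointed
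out that this requirement leaves the instants almost free, and proposed
to regard the sampling sequence as a design element in its own right.
The present paper asks how much this element can do by itself. We take
the simplest controller, a constant gain followed by a hold, and allow
nothing to vary except the instants.

It is known that a variable \emph{gain} overcomes many limitations of
static output feedback. Poles can be assigned with multirate gains
\cite{Araki}, with generalized hold functions \cite{Kabamba} and, under
suitable conditions, with periodic memoryless gains \cite{AW}. Artstein
and Weiss \cite{Artstein} showed that time-varying memoryless feedback
nullifies a minimal SISO system at almost any uniform sampling rate.
The stabilization question for unsampled time-varying gains is
Brockett's problem \cite{Brockett}. More recent designs use gains that
depend on the sampling interval \cite{Sevim}, or time-varying gains with
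delayed outputs \cite{Zhang}. For a constant gain, examples are known in
which alternating two destabilizing periods gives a stable loop; see the
survey \cite{Hetel}. We know of no earlier assignment theorem in that
setting.

We show that, for every minimal system of relative degree one, a single
explicit gain lets the instants produce \emph{every} transition matrix,
including zero. There is no assumption on the order, or on the location
of the poles and zeros. The instants are fixed in advance and do not
depend on the state. Conversely, a system of higher relative degree
cannot be made deadbeat by any gain once the intervals are required to
be short enough.

The positive part follows from a criterion for a prescribed gain. Its
proof uses ideas of San Martin and Tonelli \cite{SM}, \cite{SMT} on
semigroups acting on flags. For connected semigroups of $SL(n,\R)$,
these ideas were related to invariant cones in exterior powers in
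\cite{Castelani}. Our semigroup contains singular matrices and its
invertible part is disconnected, so the argument is given in full.

\section{A Joint Criterion for Deadbeat Control and Dynamics Assignment}

\subsection{Model Description}

The system and the controller are
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad y=cx,\qquad
u(t)=k\,y(t_i)\quad (t_i\le t<t_{i+1}),
\end{equation}
with $x\in\R^n$, scalar $u$ and $y$, and a real constant $k$. The
realization $(A,b,c)$ is \emph{minimal} if it is reachable and
observable. Its relative degree is then the least $r\ge1$ with
$cA^{r-1}b\ne0$. Put
\[
M=A+kbc,\qquad \Psi(h)=\int_0^h e^{As}\,ds,\qquad
\gamma(h)=\int_0^h e^{-As}b\,ds .
\]
Over a sampling interval of length $h$ the state is multiplied by
\begin{equation}\label{eq:Phi}
\Phi(h)=e^{Ah}+k\Psi(h)bc=I+\Psi(h)M=e^{Ah}\big(I+k\gamma(h)c\big).
\end{equation}
Hence $\Phi(h)$ has rank at least $n-1$, and
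\begin{equation}\label{eq:det}
\det\Phi(h)=e^{h\tr A}\big(1+kc\gamma(h)\big)
\end{equation}
vanishes only at isolated values $h\neq 0$. For $\delta>0$, the
transition matrices available to the designer form the semigroup
\[
\cS=\cS(k,\delta)=\{\Phi(h_N)\cdots\Phi(h_1):\ N\ge1,\ 0<h_i\le\delta\}.
\]
Let $\cG$ be the set of its invertible elements, and let $\cU$ be the
interior of $\cG$ in $\R^{n\times n}$. Note that $\cG\cU\subset\cU$ and
$\cU\cG\subset\cU$.

We write $R^{(\rho)}$ for the $\rho$th compound of a matrix $R$, that
is, the matrix of its minors of order $\rho$. Its eigenvalues are the
products of $\rho$ eigenvalues of $R$. We call $R$
\emph{$\rho$-alternating} if the spectral radius of $R^{(\rho)}$ is not
an eigenvalue of $R^{(\rho)}$. This is an open condition, and for
$\rho=n$ it means $\det R<0$. The leading principal minor of order $j$
is denoted by $\Delta_j$, with $\Delta_0=1$.

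\subsection{The Assignment Problem for a Prescribed Gain}

Fix $k$ and $\delta$, and consider the following conditions. None of
them depends on the basis of the state space.
\begin{description}
\item[(C1)] $(A,b,c)$ is minimal, $k\ne0$ and $\det M\ne0$.
\item[(C2)] For each $\rho=1,\dots,n$, some element of $\cS$ is
$\rho$-alternating.
\item[(C3)] $|\det\Phi(h)|>1$ for some $h\in(0,\delta]$.
\end{description}

The first step is a maximal rank argument of the kind used in
accessibility theory \cite{JS}.

\stmt{Lemma 1} Under (C1), $\cU$ is nonempty and dense in $\cS$.

\pf Choose $0<\eta\le\delta$ such that $\Phi$ is invertible on
$[0,\eta]$. Since $d\Phi/dh=e^{Ah}M$, (\ref{eq:Phi}) gives
\[
X(h):=\Phi(h)^{-1}\frac{d\Phi}{dh}(h)
=M-\frac{k\,\gamma(h)\,cM}{1+kc\gamma(h)} .
\]
We have $X(0)=M$. By reachability the vectors $\gamma(h)$, $0<h<\eta$,
span $\R^n$. So the span of the matrices $X(h)$, $0<h<\eta$, contains
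$v\,cM$ for every $v\in\R^n$.

Let $\pi_N(h_1,\dots,h_N)=\Phi(h_N)\cdots\Phi(h_1)$ on $(0,\eta)^N$.
Choose $N$ and a point at which the rank of $d\pi_N$ is maximal among
all $N$ and all points. Let $P$ be the value of $\pi_N$ there, and let
$\mathcal V$ be the span of the matrices
$P^{-1}\partial\pi_N/\partial h_j$.

Prolong the product to $\Phi(h)QP$, where $Q$ is any value of any
$\pi_{N'}$. The generators of $\mathcal V$ are unchanged, and the last
variable contributes $(QP)^{-1}X(h)QP$. By maximality this matrix lies
in $\mathcal V$. Thus $P\mathcal VP^{-1}$ contains $v\,cMQ$ for all $v$
and all such $Q$. Since $\Phi(t/m)^m\to e^{Mt}$, it contains
$v\,cMe^{Mt}$ for all $v$ and $t>0$. The pair $(c,M)$ is observable and
$M$ is invertible, so the rows $cMe^{Mt}$ span all rows. Hence
$\mathcal V=\R^{n\times n}$.

By analyticity, $\pi_N$ is a submersion at points arbitrarily near the
origin. So $\cU$ contains matrices arbitrarily near $I$, and
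$\cG\cU\subset\cU$ shows that $\cU$ is dense in $\cG$. Finally, $\cG$ is
dense in $\cS$, because a singular interval can be slightly shortened.
\fin

\stmt{Lemma 2} Under (C1), $\cU$ contains a matrix $D$ with distinct
positive eigenvalues. If $|\det P|>1$ (respectively $<1$) for some
$P\in\cS$, we can also require $\det D>1$ (respectively $<1$).

\pf By Lemma 1 we can pick an element of $\cU$ that satisfies the
required inequality, if any. After a perturbation its eigenvalues are
simple and their arguments are rational multiples of $\pi$. A power of
it is then diagonalizable with positive eigenvalues. A last perturbation
within $\cU$ makes them distinct.
\fin

The next step uses the continuity of the state between sampling
instants. We also need Pringsheim's theorem \cite{Titchmarsh}: if a
power series has coefficients of eventually constant sign and radius of
convergence $z_0\in(0,\infty)$, then $z_0$ is a singular point of its
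sum.

\stmt{Lemma 3} Assume (C1) and (C2). For every invertible $F$ and every
$1\le\rho\le n-1$ there is $P\in\cU$ with $\Delta_\rho(PF)=0$.

\pf By Lemma 1 there is a $\rho$-alternating $R\in\cG$. Repeat its
sampling sequence periodically from $t_0=0$, and let $P(t)$ be the
transition matrix from time $0$ to time $t>0$. Then $P(t)$ is
continuous, belongs to $\cS$, and passes through $R,R^2,\dots$ For
$t_i<t\le t_{i+1}$ we have $P(t)=\Phi(t-t_i)P(t_i)$ with $P(t_i)$
invertible. Thus $P(t)$ is singular for at most countably many $t$. Its
rank is always at least $n-1$, so $P(t)^{(\rho)}\ne0$.

Let $e=e_1\wedge\dots\wedge e_\rho$. For $Q_1,Q_2\in\cU$ define the
linear functional
\[
\ell(X)=e^{T}Q_1^{(\rho)}\,X\,(Q_2F)^{(\rho)}e,
\qquad\text{so that}\qquad
\ell(P^{(\rho)})=\Delta_\rho(Q_1PQ_2F).
\]
For each complex matrix $X\ne0$, $\ell(X)$ is a nonzero polynomial in
$(Q_1,Q_2)$, because decomposable vectors span the exterior power. We
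can therefore make $\ell$ nonzero on any countable family of nonzero
matrices.

Let $\mu$ be an eigenvalue of $R^{(\rho)}$ of maximal modulus. Choose
$Q_1,Q_2$ so that $\ell$ is nonzero on $P(t)^{(\rho)}$ for all singular
$P(t)$, and also on the leading Laurent coefficient of
$(I-zR^{(\rho)})^{-1}$ at $z=1/\mu$. Then
\[
\sum_{j\ge0}\ell\big((R^j)^{(\rho)}\big)z^j
=\ell\big((I-zR^{(\rho)})^{-1}\big)
\]
has radius of convergence exactly $1/|\mu|$. Its sum is regular at
$z=1/|\mu|$, since $R$ is $\rho$-alternating. By Pringsheim's theorem,
the continuous function $\ell(P(t)^{(\rho)})$ cannot keep a strict sign
for all $t>0$, so it vanishes at some $t>0$. By the choice of $\ell$,
this $P(t)$ is invertible. Take $P=Q_1P(t)Q_2$.
\fin

A \emph{flag} is a chain of subspaces of $\R^n$ of dimensions
$1,\dots,n-1$. An invertible matrix $F$ defines the flag $[F]$ whose
$j$th member is spanned by the first $j$ columns of $F$. The flags form
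a compact manifold. The following argument adapts the method of
\cite{SM}, \cite{SMT}.

\stmt{Lemma 4} Under (C1) and (C2), any flag is mapped to any other by
some element of $\cU$.

\pf We may assume $n\ge2$. By Lemma 2, choose the basis so that
$D=\diag(d_1,\dots,d_n)\in\cU$ with $d_1>\dots>d_n>0$. Let $\cC$ be a
minimal nonempty closed $\cG$-invariant set of flags; it exists by
compactness. Fix $1\le\rho\le n-1$. By a \emph{$\rho$-circle} we mean
the set of all flags that agree with a given one in every dimension
other than $\rho$. We first show that $\cC$ contains a $\rho$-circle.

Take $[F]\in\cC$. Every matrix of the open set $\cU F$ defines a flag of
$\cC$. By Lemma 3, one of them, $F_0$, has a singular leading
$\rho\times\rho$ block. We perturb $F_0$ within $\cU F$ in three steps.
\begin{enumerate}
\item Multiply the block on the right by a matrix near $I$, so that it
has a null vector with nonzero last component.
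\item Perturb its first $\rho-1$ columns so that
$\Delta_1,\dots,\Delta_{\rho-1}\neq0$, adjusting its last column to keep
that null vector. The block now has rank $\rho-1$.
\item Each $\Delta_j$ with $j>\rho$ is then a nonzero polynomial in the
entries outside the block. Perturb those entries to make all these
minors nonzero.
\end{enumerate}
Now $\Delta_j(F_0)=0$ only for $j=\rho$. Let $\Delta'$ be the minor of
$F_0$ in the rows $1,\dots,\rho-1,\rho+1$ and the first $\rho$ columns.
Within these columns, row $\rho$ depends on the preceding rows, while
the first $\rho+1$ rows have rank $\rho$. Hence $\Delta'\ne0$.

Fix $s\in\R$, and obtain $F_N$ by adding $s(d_{\rho+1}/d_\rho)^N$ to the
$(\rho,\rho)$ entry of $F_0$. For large $N$, $[D^NF_N]\in\cC$. The factor
$D^N$ multiplies a minor with row set $\mathcal I$ by
$\prod_{i\in\mathcal I}d_i^N$. So for $j\ne\rho$ the $j$th member of
this flag tends to the span of $e_1,\dots,e_j$. For $j=\rho$, the two
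largest of these products belong to $\{1,\dots,\rho\}$ and
$\{1,\dots,\rho-1,\rho+1\}$. The $\rho$th member therefore tends to the
span of
\[
e_1,\ \dots,\ e_{\rho-1},\quad
s\,\Delta_{\rho-1}(F_0)\,e_\rho+\Delta'e_{\rho+1}.
\]
As $s$ is arbitrary and $\cC$ is closed, $\cC$ contains a $\rho$-circle.

The union of the $\rho$-circles contained in $\cC$ is closed and
$\cG$-invariant. By minimality it equals $\cC$, and this holds for each
$\rho$. Any two flags are joined by a finite chain of circles, because
upper triangular matrices and adjacent transpositions generate
$GL(n,\R)$. So $\cC$ is the set of all flags, and by minimality every
orbit $\cG[F]$ is dense. Given another flag $[F']$, this orbit meets the
open set $\cU^{-1}[F']$. Thus $[F']\in\cU\cG[F]\subset\cU[F]$.
\fin

These lemmas lead to the criterion for a prescribed gain. It makes no
assumption on the relative degree.

\stmt{Theorem 1} $\cS(k,\delta)=\R^{n\times n}$ if and only if (C1),
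(C2) and (C3) hold.

\pf If (C1) fails, then $0\notin\cS$. Indeed, $\Phi(h)$ acts as $e^{Ah}$
on the unobservable subspace, on the quotient by the reachable subspace,
and on all of $\R^n$ if $k=0$. It also fixes every null vector of $M$.
Condition (C2) is necessary because $\diag(-2,1,\dots,1)$ is
$\rho$-alternating for every $\rho$. Condition (C3) is necessary because
determinants multiply.

Now assume the three conditions. By (C2) with $\rho=n$, we have
$\det\Phi(h)<0$ for some $h\le\delta$. So $\Phi(h_0)$ is singular for
some $h_0\in(0,\delta)$. This fact and (C3) show that both options of
Lemma 2 are available.

Take either $D$, in a basis where it is diagonal with decreasing
entries. Let $\Sigma$ be the matrix of a cyclic permutation of all $n$
basis vectors. By Lemma 4, some element of $\cU$ maps $[I]$ to
$[\Sigma]$. It has the form $\Sigma D_0V$, with $D_0$ diagonal and $V$
upper triangular with unit diagonal. The matrices $V_N=D^{-N}VD^N$ tend
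to $I$, so $DV_N^{-1}\in\cU$ for large $N$. Then $\cU$ contains
\[
(\Sigma D_0V)\,D^{N-1}\,(DV_N^{-1})=\Sigma D_0D^N
\]
and its $2n$th power, which is $(\det D_0)^2(\det D)^{2N}I$.

Using both choices of $D$, we see that the open additive semigroup
$\{\lambda\in\R: e^\lambda I\in\cU\}$ has elements of both signs. It
then has rational elements of both signs, so it contains $0$. Thus $\cU$
is a neighborhood of $I$, and the semigroup $\cS$ contains the connected
group of all matrices with positive determinant. It also contains a
matrix with negative determinant, hence all invertible matrices.
Finally, $\Phi(h_0)$ has rank $n-1$. So $\cS$ contains all matrices of
rank $n-1$, and every singular matrix is a product of these.
\fin

\subsection{General Criterion}

We now let the gain be chosen, and look for a condition on the system
alone. If $cb\ne0$, there is a basis in which
\begin{equation}\label{eq:basis}
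c=e_1^T,\qquad b=(cb)\,e_1 .
\end{equation}
Let $\|\cdot\|$ be the spectral norm in any such basis.

\stmt{Lemma 5} Let $(A,b,c)$ be minimal with $cb\ne0$. Suppose that
\begin{equation}\label{eq:gain}
k\,cb<0,\qquad |k\,cb|\ge16\max\{\|A\|,|\tr A|\},\qquad \det(A+kbc)\ne0 .
\end{equation}
Then $\cS(k,\delta)=\R^{n\times n}$ for $\delta=4/|k\,cb|$. The last
condition in (\ref{eq:gain}) excludes at most one value of $k$.

\pf The function $\det(A+kbc)=\det A+k\,c\adj(A)b$ is affine in $k$. It
is not identically zero, because $\det(sI-A)$ and $c\adj(sI-A)b$ are
coprime. This proves the last assertion.

Condition (C1) holds by hypothesis. Put
$\theta=e^{\delta\|A\|}-1\le e^{1/4}-1<0.3$. The power series give
$\|e^{A\delta}-I\|\le\theta$ and
$\|\int_0^\delta e^{\pm As}ds-\delta I\|\le\delta\theta/2$. Therefore
\[
\|\Phi(\delta)-\diag(-3,1,\dots,1)\|\le3\theta<0.9,\qquad
|\det\Phi(\delta)|\ge e^{-1/4}(3-2\theta)>1 .
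\]
The second inequality is (C3).

By Lemma 1 there is $R\in\cU$ within distance less than $0.9$ of
$\diag(-3,1,\dots,1)$. We may assume that its eigenvalues are simple and
that only conjugate ones have equal moduli. Exactly one eigenvalue lies
in the disc $|z+3|<0.9$. It is negative and has the largest modulus. The
others lie in $|z-1|<0.9$, so they are positive or nonreal. An eigenvalue
of $R^{(\rho)}$ of maximal modulus is thus the product of the negative
eigenvalue, some positive eigenvalues, some conjugate pairs, and at most
one unpaired nonreal eigenvalue. Such a product is never positive. So
(C2) holds, and Theorem 1 applies.
\fin

The interval $\delta$ in this lemma is one that overcorrects the output.
Used uniformly it makes the loop unstable, but mixed with shorter
intervals it yields every transition matrix.

For a higher relative degree there is an obstruction. When $r\ge3$, it
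resembles the growth of splines that vanish at all their knots
\cite{deBoor}.

\stmt{Lemma 6} Let $(A,b,c)$ be minimal with relative degree $r\ge2$.
There is $\delta>0$ such that $0\notin\cS(k,\delta)$ for every $k\in\R$.

\pf Absorbing a factor in $k$, assume $cA^{r-1}b=1$. The constants in
$O(\cdot)$ depend only on $(A,b,c)$, and $\delta$ is taken small in terms
of them. Put $\kappa=(-1)^rk$ and
\[
\sigma(h)=(-1)^{r-1}c\gamma(h)=\frac{h^r}{r!}\big(1+O(h)\big),
\qquad\text{so that}\qquad 1+kc\gamma=1-\kappa\sigma .
\]
Suppose that a product in $\cS(k,\delta)$ vanishes. Then one of its
factors is singular, which forces
\begin{equation}\label{eq:kappa}
\kappa\,\delta^r/r!\ge0.9 .
\end{equation}

\emph{Preliminary estimates.} Let $(\tilde A,\tilde b)=(A,b)$ if $r=2$,
and $(\tilde A,\tilde b)=(-A,(-1)^{r-1}b)$ if $r\ge3$. For the system
$\dot x=\tilde Ax+\tilde bv$ put
\[
y_m=c\tilde A^mx\quad(0\le m\le r-1),\qquad w=y_{r-1},\qquad
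\zeta=x-\tilde bw .
\]
Then $\dot y_m=y_{m+1}$ for $m\le r-2$, $\dot w=v+O(|x|)$ and
$\dot\zeta=O(|x|)$. The cone
\[
\cK=\{x:\ y_0,\dots,y_{r-2}\ge0,\ \ w>0,\ \ |\zeta|\le w\}
\]
contains $\tilde b$ and does not contain $0$.

Let $x(0)\in\cK$, scaled so that $w(0)=1$, and put
$J(t)=\int_0^t|v|\,ds$. For $0\le t\le4\delta$ we have $|x|=O(1+J)$, and
hence
\begin{equation}\label{eq:est}
w=1+\int_0^tv\,ds+O(\delta)(1+J),\qquad |\zeta|\le1+O(\delta)(1+J).
\end{equation}
As long as $v\ge0$, it follows that all $y_m$ are nonnegative, $y_0$ is
nondecreasing, and
\begin{equation}\label{eq:pos}
w=(1+O(\delta))(1+J),\qquad |x|=O(w),\qquad
y_0(t)\ge\frac{0.9\,t^{r-1}}{(r-1)!}.
\end{equation}
If in addition $J(t)\ge1/2$, then $x(t)\in\cK$.

\emph{Case $r=2$.} Repeat the sampling sequence periodically and start
in $\cK$. Here $v=\kappa y_0(t_i)$, which is nonnegative by induction on
$i$. By (\ref{eq:pos}), $v(s)\ge0.9\,\kappa(s-\delta)$. At the first
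sampling instant $t\ge3\delta$ we get $J(t)\ge1.8\,\kappa\delta^2>1/2$,
so the state is again in $\cK$. Repeating the argument, it is in $\cK$ at
arbitrarily late instants. This contradicts the vanishing of the product.

\emph{Case $r\ge3$.} Since $n\ge r>1$, the product of the adjugates
$\adj\Phi(h_i)$, taken in the reverse order, also vanishes. Put
$\tilde\gamma(h)=\int_0^he^{\tilde As}\tilde b\,ds$. By (\ref{eq:Phi}),
$\adj\Phi(h)\,x$ is a positive multiple of
\begin{equation}\label{eq:adj}
(1-\kappa\sigma(h))\,e^{\tilde Ah}x+\kappa Y(h)\,\tilde\gamma(h),
\qquad\text{where } Y(h)=ce^{\tilde Ah}x .
\end{equation}
If $\kappa\sigma(h)\ne1$, we divide this vector by $1-\kappa\sigma(h)$.
The result is the state $x^+$ reached from $x$ in time $h$ with the
constant input
\[
v=\frac{\kappa Y(h)}{1-\kappa\sigma(h)}=\kappa y_0^+ .
\]
Its coordinates are $y_m^+=Y^{(m)}(h)+v\,\sigma^{(m)}(h)$ for
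$m\le r-1$. Superscripts on $Y$ and $\sigma$ denote derivatives.

Repeat the reversed sequence periodically. It suffices to show that a
vector of $\cK$ returns to $\pm\cK$ after a finite positive number of
these steps, since this again contradicts the vanishing of the product.
Call a step \emph{short} if $\kappa\sigma(h)<1$.

At the start of a step preceded only by nonnegative inputs, and before
time $\delta$, Taylor's formula and (\ref{eq:pos}) give
\begin{equation}\label{eq:free}
Y^{(m)}(h)=(1+O(\delta))\sum_{j=m}^{r-1}y_j\frac{h^{j-m}}{(j-m)!}>0
\qquad(0\le m\le r-1).
\end{equation}
By induction, an initial run of short steps has $v>0$. Since $y_0$ is
nondecreasing, it even has $v(s)\ge\kappa y_0(s)$. If such a run reaches
time $\delta$, then at the end of the step that does so $J\ge0.81$, by
(\ref{eq:kappa}) and (\ref{eq:pos}). The state is then in $\cK$.

Otherwise a step that is not short begins before time $\delta$. If
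$\kappa\sigma(h)=1$, then (\ref{eq:adj}) is a positive multiple of
$\tilde\gamma(h)$. This vector lies in $\cK$, since it has
$y_m=\sigma^{(m)}(h)>0$, $w=h+O(h^2)$ and $\zeta=O(h^2)$.

If $\kappa\sigma(h)>1$, then $v<0$, $y_0^+<0$ and
$|v|\,\sigma(h)\ge Y(h)$. By (\ref{eq:free}) and the expansion of
$\sigma$,
\[
\frac{h^mY^{(m)}(h)}{Y(h)}\le(1+O(\delta))\frac{(r-1)!}{(r-1-m)!},
\qquad
\frac{h^m\sigma^{(m)}(h)}{\sigma(h)}=(1+O(\delta))\frac{r!}{(r-m)!}.
\]
Consequently
\begin{equation}\label{eq:over}
|v|\,\sigma^{(m)}(h)\ge(1-O(\delta))\frac{r}{r-m}\,Y^{(m)}(h),
\end{equation}
and $y_m^+<0$ for $1\le m\le r-1$. Let $J_*$ be the value of $J$ at the
start of the step. Since $r\ge3$, (\ref{eq:over}) with $m=r-1$ gives
$|v|h\ge2.9\,(1+J_*)$. Now (\ref{eq:est}) yields $-w^+\ge0.6\,|v|h$ and
$|\zeta^+|\le0.4\,|v|h$. Thus $-x^+\in\cK$.
\fin

The two lemmas combine into the main result.

\stmt{Theorem 2} For the system (\ref{eq:sys}) the following are
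equivalent.
\begin{enumerate}
\item[(i)] $(A,b,c)$ is reachable and observable, and $cb\ne0$.
\item[(ii)] For every $\delta>0$ there are a constant gain and a finite
sampling sequence, with intervals at most $\delta$, that bring every
initial state to zero.
\item[(iii)] For every $\delta>0$ there is a constant gain for which
every real $n\times n$ matrix is the transition matrix of a finite
sampling sequence with intervals at most $\delta$.
\end{enumerate}
Under (i), any gain satisfying (\ref{eq:gain}) and $|k\,cb|\ge4/\delta$
serves in (ii) and (iii).

\pf Lemma 5 shows that (i) implies (iii), with the stated gains. Clearly
(iii) implies (ii). If (ii) holds, the first paragraph of the proof of
Theorem 1 gives minimality, and Lemma 6 gives $cb\ne0$.
\fin

If the sequence in (ii) is repeated periodically, the loop remains
exponentially stable under all sufficiently small changes of the system,
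the gain and the intervals. Indeed, the transition matrix over each
period then has norm at most $1/2$.

\stmt{Corollary}
\begin{enumerate}
\item[(a)] For any finite family of minimal SISO systems with $cb>0$,
one gain and one finite sampling sequence bring all states of all the
systems to zero.
\item[(b)] Let $(A,B,C)$ be a minimal multivariable system with $A$
cyclic and $CB\ne0$. These conditions hold for almost all systems of any
given dimensions. Then (iii) holds with a constant gain matrix of rank
one.
\item[(c)] Let $(A,b,c)$ be minimal with $cb=0$, and let the real number
$-a$ not be an eigenvalue of $A$. Add the filter $\dot\xi=-a\xi+u$ and
feed back the samples of $y+\xi$. Then (iii) holds for the resulting
system of order $n+1$.
\end{enumerate}

\pf (a) Choose $k$ satisfying (\ref{eq:gain}) for every system, and
concatenate their nullifying sequences. For each system the resulting
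product has a zero factor.

(b) Since $A$ is cyclic, $(A,Bf,gC)$ is minimal for almost every column
$f$ and row $g$ \cite{Kailath}. Almost every such pair also has
$gCBf\ne0$. Use the gain $kfg$.

(c) The two subsystems are minimal and have no common eigenvalue, so
their parallel connection is minimal. Its first Markov parameter is $1$.
\fin

The filter in (c) cannot be omitted in general, even if only asymptotic
stability is required and long intervals are allowed. Consider the chain
$\dot x_1=x_2,\dots,\dot x_n=u$, $y=x_1$, with $n\ge2$. If $k\ge0$, then
$\Phi(h)\ge I$ entrywise. If $k<0$, write
\[
\Phi(h)=\begin{bmatrix}I&0\end{bmatrix}e^{\hat Ah}
\begin{bmatrix}I\\ kc\end{bmatrix},
\]
where $\hat A$ is the upper shift matrix of order $n+1$. All three
factors have nonnegative minors of order two, and the Cauchy--Binet
formula gives $\Phi(h)^{(2)}\ge I$ entrywise. In neither case can the
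transition matrices tend to zero.

\section{A Strategy with $2n+2$ Sampling Instants}

Theorems 1 and 2 do not bound the length of the sampling sequence. If
only the poles are prescribed and the gain may be increased, a short
sequence can be constructed. It alternates very short intervals with
intervals of a fixed length $h$. Each short interval nearly cancels the
output, and its exact length decides the residue that is amplified and
held during the next interval. The instants thereby imitate periodic
gains of the kind used in \cite{AW}, \cite{Artstein}.

\stmt{Theorem 3} Let $(A,b,c)$ be minimal, with $cb\ne0$ and no zero at
$s=0$. Let $\chi$ be a real monic polynomial of degree $n$, and let
$T>0$. For every $k$ with $-k\,cb$ sufficiently large, depending on the
system, $\chi$ and $T$, there are $2n+2$ sampling intervals of total
length less than $T$ whose transition matrix has characteristic
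polynomial $\chi$.

\pf Absorb $cb$ in $k$, use the basis (\ref{eq:basis}), and write
\[
x=\begin{bmatrix}y\\ z\end{bmatrix},\quad
A=\begin{bmatrix}a&A_{12}\\ A_{21}&Z\end{bmatrix},\quad
E=bc,\quad \Pi=I-E,\quad k=-1/\varepsilon .
\]
For $n=1$ the $z$ block is absent. By minimality, $(Z,A_{21})$ is
reachable and $(A_{12},Z)$ is observable. The eigenvalues of $Z$ are the
zeros of the system, so $Z$ is invertible.

\emph{Step 1: a pair of intervals.} For $\tau\in\R$, (\ref{eq:Phi}) gives
\[
\Phi(\varepsilon+\varepsilon^2\tau)
=\Pi+\varepsilon\big(A-\tau E-\tfrac12AE\big)+O(\varepsilon^2).
\]
Since $c\Pi=0$, the product $\Phi(h)\Phi(\varepsilon+\varepsilon^2\tau)$
extends analytically in $(\varepsilon,\tau)$ to $\varepsilon=0$. Its
value there is
\[
\Pi+\Psi(h)\Pi A\Pi+(\tau-\tfrac a2)\Psi(h)E
=\begin{bmatrix}q&p\\ qd&W\end{bmatrix}=:L(q).
\]
In terms of the blocks of $\Psi(h)$, we have $q=(\tau-a/2)\Psi_{11}$ and
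\begin{align*}
d&=\Psi_{21}/\Psi_{11}=\tfrac h2A_{21}+O(h^2),\\
p&=\Psi_{12}Z=\tfrac{h^2}2A_{12}Z+O(h^3),\\
W&=I+\Psi_{22}Z=I+hZ+O(h^2).
\end{align*}
For small $h>0$, the parameter $q$ takes every real value, $W$ is
invertible, and $(W,d)$ is reachable.

\emph{Step 2: steering one vector to zero.} Let $f$ be the column with
blocks $1$ and $d$, so that $L(q)=L(0)+qfc$. The pair $(L(0),f)$ is
reachable for small $h$. Indeed, the left eigenvectors of $L(0)$ are the
multiples of $(1,-pW^{-1})$ and the rows $(0,l)$ with $l$ a left
eigenvector of $W$, and none of these annihilates $f$.

For $\mathbf q=(q_1,\dots,q_n)$ put
\[
R(\mathbf q)=L(q_n)\cdots L(q_1),\qquad H(\mathbf q)=R(\mathbf q)f .
\]
Thus $H(\mathbf q)=x_{n+1}$ for the recursion
\[
x_1=f,\qquad x_{j+1}=L(0)x_j+fw_j,\qquad w_j=q_jy_j,\qquad y_j=cx_j .
\]
Choose the inputs $w_j$ by $\det(sI-W)=\sum_{j=0}^{n-1}w_js^{n-1-j}$ and
$w_n=0$. The Cayley--Hamilton theorem gives $z_n=0$, and so $x_{n+1}=0$.
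As $h\to0$,
\[
y_j=w_{j-1}+O(h^3)\to(-1)^{j-1}\binom{n-1}{j-1}\ne0\qquad(1\le j\le n).
\]
So these inputs come from the parameters $q_j^*=w_j/y_j$, which stay
bounded as $h\to0$. We have $q_n^*=0$ and $H(\mathbf q^*)=0$.

At $\mathbf q^*$ the map $\mathbf q\mapsto(w_1,\dots,w_n)$ has a
triangular Jacobian with diagonal entries $y_j\ne0$. Together with the
reachability of $(L(0),f)$, this shows that $H$ is a local
diffeomorphism at $\mathbf q^*$.

\emph{Step 3: observability.} Put $N=R(\mathbf q^*)L(0)$. Its first
column is zero. Apply its factors in turn to a state with $y=0$. All the
outputs are $O(h^2)|z|$, and each factor changes $z$ into
$Wz+O(h^3)|z|$. Since $q_n^*=0$, we obtain
\[
N=\begin{bmatrix}0&\frac{h^2}2A_{12}Z+O(h^3)\\[2pt]
0&I+(n+1)hZ+O(h^2)\end{bmatrix}.
\]
The pair $(A_{12}Z,Z)$ is observable because $Z$ is invertible. Hence
$(c,N)$ is observable for small $h$. Fix such an $h$ with $(n+1)h<T$.

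\emph{Step 4: assignment.} By observability, $g\mapsto\det(sI-N-gc)$ is
an affine bijection from $\R^n$ onto the real monic polynomials of
degree $n$. Let $g^*$ correspond to $\chi$. For $g$ near $g^*$ and small
$\eta\ne0$, take $q_0=1/\eta$ and $\mathbf q=H^{-1}(\eta g)$. Then
\[
R(\mathbf q)L(q_0)=R\big(H^{-1}(\eta g)\big)L(0)+gc .
\]
The right side is smooth at $\eta=0$, where it equals $N+gc$. By the
implicit function theorem, for a small $\eta\ne0$ some $g$ gives the
characteristic polynomial $\chi$, with an invertible derivative with
respect to $g$.

So the map from $(q_0,\dots,q_n)$ to the characteristic polynomial of
$L(q_n)\cdots L(q_0)$ takes the value $\chi$ at a point where it is a
submersion. By Step 1 and the implicit function theorem again, $\chi$ is
attained for every small $\varepsilon>0$ with the intervals
\[
\varepsilon+\varepsilon^2\tau_0,\ h,\
\varepsilon+\varepsilon^2\tau_1,\ h,\ \dots,\
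\varepsilon+\varepsilon^2\tau_n,\ h ,
\]
where the $\tau_j$ stay bounded. For small $\varepsilon$ these intervals
are positive and their sum is less than $T$.
\fin

The number of instants has the right order. For a fixed gain, sequences
with fewer than $n$ intervals produce only a set of characteristic
polynomials of measure zero.

A second-order example shows what is gained. Let
\[
A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad b=c^T=e_1,\qquad
c(sI-A)^{-1}b=\frac{s-1}{s(s-2)} .
\]
\begin{description}
\item \textit{Case a: variable gain, no sampling.} Under $u=k(t)y$ the
nonnegative quadrant is invariant, and in it $\dot x_2\ge x_2$. So no
locally integrable gain $k(t)$ stabilizes the system.
\item \textit{Case b: constant gain, uniform sampling.} With period $h$,
the pulse transfer function is
\[
\frac{h}{2(z-1)}+\frac{e^{2h}-1}{4(z-e^{2h})}.
\]
It takes every real value on $1<z<e^{2h}$. So every gain $k\neq0$ leaves
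a closed-loop pole in that interval, and no gain and period stabilize
the system.
\item \textit{Case c: constant gain, nonuniform sampling.} Here
$\|A\|=\tr A=2$, and $k=-32$ satisfies (\ref{eq:gain}). With this gain
and intervals at most $1/8$, every real $2\times2$ matrix, including
zero, is a transition matrix.
\end{description}

\section{Conclusions}

With a constant gain and arbitrarily fast sampling, the instants can
make a linear SISO system deadbeat exactly when they can assign every
transition matrix. Both happen exactly when the system is reachable,
observable and of relative degree one. For a higher relative degree, a
fixed first-order filter restores both properties.

These results describe what the sampling sequence can achieve. They do
not bound the transients or the required timing precision, and the
number of instants needed with the explicit gain (\ref{eq:gain}) is left
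open.

\end{document}
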